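# Selecting Text Patterns Under a Budget: A Square-Root Law in the Window Length, Tight Under Unique Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A pattern learner for Web information extraction proposes far more patterns than can be sent to a search engine. We study how well a few can be selected when, as in the learner of Downey, Etzioni, Soderland, and Weld, a pattern has up to $w$ words on each side of a placeholder. The task is to choose $B$ admissible patterns that together match as many training context strings as possible. We give a polynomial-time algorithm with approximation ratio $1-1/e+\Omega(1/\sqrt w)$. For large $w$ and an unrestricted vocabulary, we show that it is NP-hard to beat $1-1/e+w^{-\Omega(1)}$. Under the Unique Games Conjecture it is NP-hard to beat $1-1/e+O(1/\sqrt w)$, so the square root is the right order. As an unconditional consequence, maximum coverage by axis-parallel rectangles in the plane is NP-hard to approximate within any constant above $1-1/e$.

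## 1. Introduction

Many extraction systems learn the phrases that surround known members of a class and then search for those phrases to find new members (e.g. Brin 1998; Ravichandran & Hovy 2002). The PL algorithm of (Downey et al. 2004) is a simple example. It records the $w$ words on either side of each occurrence of a seed, and treats the substrings that contain the seed's position as candidate patterns. For one class it found over 300,000 candidates, and two heuristics based on seed counts and estimated precision cut the list to 200.

Those heuristics score each pattern separately, although patterns overlap heavily. Selecting patterns jointly is a *maximum coverage* problem, for which the greedy algorithm achieves $1-1/e$ of the optimum (Nemhauser, Wolsey, & Fisher 1978). This is best possible for arbitrary sets unless P = NP (Feige 1998). PL's patterns are far from arbitrary sets, however, and one might hope to do much better.

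In this paper we determine how much better one can do, with recall counted over context strings. We prove three results:

1. A polynomial-time algorithm achieves the ratio $1-1/e+\Omega(1/\sqrt w)$. The general bound of (Ageev & Sviridenko 2004) gives only $1-1/e+\Omega(1/w)$.
2. For large $w$ and an unrestricted vocabulary, the $1/\sqrt w$ term is optimal up to a constant factor, assuming the Unique Games Conjecture and P ≠ NP. Assuming only P ≠ NP, the advantage over $1-1/e$ still vanishes polynomially in $w$.
3. Unless P = NP, no polynomial-time algorithm beats $1-1/e$ by a constant for maximum coverage by rectangles in the plane, or by halfspaces in $\mathbb R^4$. The strongest earlier bound we know for these problems is APX-hardness (Badanidiyuru, Kleinberg, & Lee 2012).

Section 2 defines the problem. Section 3 gives the algorithm, and Section 4 proves the lower bounds. Sections 5 and 6 cover earlier work and open questions.

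## 2. Selecting Patterns

A *context string* consists of $w$ words, a placeholder, and $w$ more words. A *pattern* of *shape* $(l,r)$ consists of $l\le w$ words, the placeholder, and $r\le w$ words, with $l+r\ge1$. It *matches* the context strings that contain it.

**Definition:** An instance of the *pattern selection problem* is a list $X$ of context strings (repetitions allowed), a set $A$ of *admissible* patterns, and an integer budget $B\ge1$. The goal is to choose at most $B$ admissible patterns with maximum *recall*, the fraction of $X$ matched by at least one of them.

Our algorithm allows any $A$. In our hard instances, $A$ comes from PL's own statistics. It consists of the patterns that appear for at least two seeds and whose *EstimatedPrecision*, computed against seeds of other classes, is at least a fixed threshold $\theta\in(0,1)$.

Our recall agrees with PL's *EstimatedRecall* when each seed has one context string. If a seed may have unboundedly many, then seed-level recall encodes arbitrary maximum coverage already at $w=1$, using one word per set. Counting strings isolates the difficulty that comes from the patterns themselves.

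Call an admissible pattern *minimal* if it contains no other admissible pattern. Replacing a pattern by a minimal one inside it never lowers recall. If all patterns extend only to the left, the minimal ones match disjoint sets of strings, so taking the $B$ most frequent is optimal. Any hardness must therefore use both sides of the placeholder.

## 3. Patterns As Hypergraphs

Discard all patterns that are not minimal, and divide the rest into $k=w+1$ *layers* by their number of left words. Two patterns in one layer that match the same string are nested, and hence equal. So each string is matched by at most one pattern per layer.

The algorithm gathers the layers into groups of about $\sqrt k$ and spends each group's budget on a single layer. Patterns treated this way cannot overlap within a group, so a string behaves as though only $O(\sqrt k)$ patterns matched it.

**Theorem 1:** There are an absolute constant $c_1>0$ and a deterministic polynomial-time algorithm that, for every $w$, approximates the pattern selection problem within $1-1/e+c_1/\sqrt w$.

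**Proof:** Write $p\sim x$ if $p$ matches $x$. For $y\in[0,1]^A$, let
$$F(y)=\sum_{x\in X}\Big(1-\prod_{p\sim x}(1-y_p)\Big).$$
Given any $y$ with $\sum_p y_p\le B$, pipage rounding (Ageev & Sviridenko 2004) finds in polynomial time at most $B$ patterns that match at least $F(y)$ strings.

By linear programming, choose such a $y$ to maximize $\sum_x z_x$, where $z_x=\min(1,\sum_{p\sim x}y_p)$. This sum is at least the optimal number of matched strings.

Suppose that at most $T$ numbers $\alpha_j\in[0,1]$ have sum at least $z\in[0,1]$. The AM-GM inequality and concavity give
$$1-\prod_j(1-\alpha_j)\ \ge\ z\Big(1-\big(1-\tfrac1T\big)^T\Big)\ \ge\ z\Big(1-\frac1e+\frac1{4eT}\Big).\tag{1}$$
Rounding $y$ itself and taking $T=k$ proves the theorem for bounded $w$, so assume that $w$ is large.

*Forming groups.* Let $L=\lceil\sqrt k\rceil$. Call $p$ *small* if $y_p\le 1/(2L)$, and *large* otherwise. Let $B_i$ be $B/k^2$ plus the sum of $y_p$ over the small patterns of layer $i$.

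All $B_i$ lie in $[B/k^2,2B]$. We can therefore sort the layers into $O(\log k)$ buckets, within each of which the $B_i$ differ by a factor of at most two. Cut the buckets into groups of at most $L$ layers, making at most $k/L+O(\log k)$ groups in all.

*Choosing layers.* Independently in each group $G$, choose one layer, taking $i$ with probability
$$\pi_i=\frac{B_i}{\sum_{j\in G}B_j}\ge\frac1{2L}.$$
Put $\sigma=k/(k+1)$, and define $y'_p$ to be

- $\sigma y_p$ if $p$ is large;
- $\sigma y_p/\pi_i$ if $p$ is small and its layer $i$ was chosen;
- $0$ otherwise.

Then $y'\in[0,1]^A$. The small patterns of $G$ contribute at most $\sigma\sum_{j\in G}B_j$ to $\sum_p y'_p$. Every outcome therefore has $\sum_p y'_p\le\sigma(B+B/k)=B$.

*Expected recall.* In each group, at most one small pattern matching $x$ has $y'_p\neq0$. Hence
$$\mathbb E\prod_{p\sim x}(1-y'_p)=\prod_{\text{large }p\sim x}(1-\sigma y_p)\ \prod_G\Big(1-\sigma\sum_{\text{small }p\sim x\text{ in }G}y_p\Big).\tag{2}$$
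If more than $2L$ large patterns match $x$, keep the factors of only $2L$ of them. This cannot decrease the product, and their $y_p$ already sum to at least one.

At most $T=2L+k/L+O(\log k)=O(\sqrt k)$ factors remain, and the terms subtracted in them sum to at least $\sigma z_x$. By (1),
$$\mathbb E\,F(y')\ge\Big(1-\frac1e+\frac1{4eT}-\frac1k\Big)\sum_x z_x .$$
The product form (2) also lets us compute conditional expectations. We fix the choices one group at a time without decreasing $\mathbb E\,F(y')$, and then apply pipage rounding. ■

## 4. Hypergraphs As Patterns

The algorithm used only the division into layers. We now show that text patterns can simulate any layered covering problem, and then supply hard problems to simulate.

A *hypergraph* has a list of edges, with repetitions allowed. It is *$w$-partite* if its vertices are divided into parts $V_1,\dots,V_w$ and each edge has at most one vertex in each part. For a vertex set $C$, let $u(C)$ be the fraction of edges disjoint from $C$. For a pattern set $P$, let $u(P)$ be one minus its recall.

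### The Encoding

We want a string to represent an edge and a pattern to represent one of its vertices. The obstacle is that a pattern containing a word also contains every word between it and the placeholder. We therefore split the $i$th vertex into two random *shares*, placed $i$ words to the left and $w+1-i$ words to the right. Among patterns with $w+1$ words, only the shape $(i,w+1-i)$ contains both shares.

Let $n$ be a prime, and take the vocabulary $W=\mathbb F_n^4\times\mathbb F_n$, of size $N=n^5$. Two shares encode the value
$$g\big((\mathbf x,\alpha),(\mathbf y,\beta)\big)=\langle \mathbf x,\mathbf y\rangle+\alpha+\beta .$$
Let $\mu$ be the uniform distribution on $W^2$, and let $\mu_v$ be uniform on the $N^2/n$ pairs with value $v$. Both marginals of $\mu_v$ are uniform. A *mixture* is a convex combination of functions $a(s)b(t)$ with $a,b:W\to[0,1]$.

**Lemma 1:** For each $\varepsilon>0$ and all sufficiently large primes $n$, every mixture $K$, value $v$, and number $\tau\ge0$ satisfy
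$$\big|\mathbb E_{\mu_v}\min(\tau,K)-\mathbb E_\mu\min(\tau,K)\big|\le\varepsilon .$$

**Proof:** The density of $\mu_v$ with respect to $\mu$ is $\sum_\chi\chi(g-v)$, summed over the additive characters of $\mathbb F_n$. For nontrivial $\chi$, the $n^4\times n^4$ matrix $\chi(\langle\mathbf x,\mathbf y\rangle)$ has orthogonal rows and operator norm $n^2$. Fixing $\alpha,\beta$ and then averaging gives $|\mathbb E_\mu[a(s)b(t)\chi(g-v)]|\le n^{-2}$. So the two expectations of any mixture differ by at most $1/n$.

Every power of $K$ is a mixture. The function $\min(\tau,\cdot)$ maps $[0,1]$ into $[0,1]$ and is 1-Lipschitz, so its Bernstein polynomial of degree $D$ approximates it within $1/(2\sqrt D)$. The absolute values of that polynomial's coefficients sum to at most $3^D$. The difference in the lemma is therefore at most $1/\sqrt D+3^D/n$. Choose $D$ first, and then $n$. ■

**Theorem 2:** Fix $w$, $\varepsilon>0$, and $\theta\in(0,1)$. From a $w$-partite hypergraph, one can construct in polynomial time context strings $X$ with window $w$, admissible patterns $A$, and an integer $M$ such that:

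(i) For every vertex set $C$, some $P\subseteq A$ has $|P|\le M|C|$ and $u(P)=u(C)$.

(ii) For every $P\subseteq A$ and $\lambda\ge0$,
$$\lambda|P|/M+u(P)\ \ge\ \min_C\big(\lambda|C|+u(C)\big)-\varepsilon .$$

(iii) With suitable negative seeds, $A$ is exactly the set of patterns passing the filters of Section 2.

**Proof:** Add one *blank* to each part, and use the blanks to complete every edge to a tuple $\mathbf v=(v_1,\dots,v_w)$. Blanks may not belong to $C$. Identify the vertices and blanks with distinct elements of $\mathbb F_n$, where $n$ is polynomially bounded and large enough for Lemma 1 with error $\varepsilon/w$.

For every edge $\mathbf v$, and every choice of words with $g(s_i,t_i)=v_i$ for all $i$, put into $X$ the string
$$s_w\cdots s_2\,s_1\ \langle\textit{class}\rangle\ t_w\,t_{w-1}\cdots t_1 .$$
Each edge produces $(N^2/n)^w$ strings, a polynomial number.

The substring of shape $(i,w+1-i)$ consists of the words $s_{\le i}$ and $t_{\ge i}$. If $v_i$ is not blank, call this substring a *key* for $v_i$. Each vertex has at most $M=N^{w+1}/n$ keys. Let $A$ consist of the patterns that occur in $X$ and contain a key. Taking all keys for the vertices of $C$ proves (i).

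For (iii), take each pattern that occurs in $X$ and contains no key, and pad it with a new word to form a negative context string. A pattern occurring in $X$ matches a negative string exactly when it contains no key. Give each string of $X$ to a sufficiently large constant number of distinct seeds, which does not change recall. Give each negative string to a sufficiently large constant times $|X|$ seeds of another class. The patterns of $A$ now pass both filters, and all other patterns occurring in $X$ have estimated precision below $\theta$.

It remains to prove (ii). We may assume that $P$ consists of keys. We will make the shares independent of the edge, one part at a time.

*Intermediate costs.* A *strategy* $f$ gives each $v\in V_i$ a function $f_v(s_{\le i},t_{\ge i})\in\{0,1\}$, defined for all choices of these words. Blanks must have $f_v=0$. For $0\le j\le w$, define
$$\Phi_j(f)=\lambda\sum_v\mathbb E f_v+\mathbb E_{\mathbf v}\,\mathbb E\prod_{i=1}^w(1-f_{v_i}),$$
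with the following distributions.

- In the term for $v\in V_i$ in the first sum, $(s_i,t_i)$ is drawn from $\mu$ if $i\le j$ and from $\mu_v$ otherwise. The other words are independent and uniform.
- In the second term, $\mathbf v$ is a uniformly random edge. The pairs $(s_i,t_i)$ are drawn independently, from $\mu$ if $i\le j$ and from $\mu_{v_i}$ otherwise.

The strategy that indicates membership in $P$ has $\Phi_0=\lambda|P|/M+u(P)$. At the other end, every strategy satisfies
$$\Phi_w(f)=\mathbb E_{s,t}\big[\lambda|C(s,t)|+u(C(s,t))\big]\ge\min_C\big(\lambda|C|+u(C)\big),$$
where all words are uniform and $C(s,t)=\{v:f_v=1\}$. It is thus enough to find, for each $f$ and $i$, a strategy $f'$ with $\Phi_i(f')\le\Phi_{i-1}(f)+\varepsilon/w$.

*One step.* Let $\omega=(s_{<i},t_{>i})$. In the second term of both $\Phi_{i-1}$ and $\Phi_i$, the tuple $\omega$ is uniform and independent of $(\mathbf v,s_i,t_i)$. This holds because every $\mu_v$ has uniform marginals.

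Condition on $\mathbf v$, $\omega$, and $(s_i,t_i)$. The factors with index below $i$ do not involve $s_i$, and their remaining randomness is $t_{<i}$. The factors with index above $i$ do not involve $t_i$, and their remaining randomness is $s_{>i}$. These two sources of randomness are conditionally independent. The product of all factors but the $i$th therefore has conditional expectation
$$a_{\mathbf v,\omega}(s_i)\,b_{\mathbf v,\omega}(t_i),$$
for $[0,1]$-valued functions that are the same in $\Phi_{i-1}$ and $\Phi_i$.

For $v\in V_i$, let $\rho_v$ be the fraction of edges containing $v$. Counting the blank, these fractions sum to one. Let $K_{v,\omega}$ be the mixture obtained by averaging the products above over the edges containing $v$, or zero if there are none. Then
$$\Phi_{i-1}(f)=Q+\sum_{v\in V_i}\mathbb E_\omega\,\mathbb E_{\mu_v}\big[\lambda f_v+\rho_v(1-f_v)K_{v,\omega}\big],\tag{3}$$
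where $Q$ collects the terms of the first sum from other parts. The same formula, with the same $Q$ and with $\mu$ in place of $\mu_v$, gives $\Phi_i(f)$. Neither $Q$ nor $K_{v,\omega}$ depends on the functions of part $i$.

Let $f'$ agree with $f$ outside part $i$, and let it minimize the bracket in (3) pointwise within part $i$. This is a valid strategy, since $(\omega,s_i,t_i)$ is exactly the argument of $f_v$.

The minimum is $\min(\lambda,\rho_vK_{v,\omega})$ for a vertex and $\rho_vK_{v,\omega}$ for the blank. Both have the form $\rho_v\min(\tau,K_{v,\omega})$. By Lemma 1, replacing $\mu_v$ by $\mu$ changes its expectation by at most $\rho_v\varepsilon/w$. Summing over $v$ gives $\Phi_i(f')\le\Phi_{i-1}(f)+\varepsilon/w$. ■

### Hard Hypergraphs

Theorem 2 lets a pattern set act as a random mix of vertex sets of different sizes. We therefore need a gap that covers all sizes.

**Definition:** A hypergraph with budget $B$ is *$\eta$-complete* if some $C$ has $|C|\le B$ and $u(C)\le\eta$. It is *$\eta$-sound* if every $C$ has
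$$\frac{|C|}{eB}+u(C)\ge\frac2e-\eta .$$

Write $\beta=|C|/B$. Since $e^{-\beta}\ge(2-\beta)/e$, soundness follows if $u(C)\ge e^{-\beta}-\eta$ whenever $\beta<2$.

A *game* is a biregular bipartite graph on *leaves* $y\in Y$ and *centers* $z$. Each adjacent pair has a map $\pi_{yz}$ from the $R$ leaf labels to the center labels. The game's *value* is the largest fraction of these maps that one labeling satisfies. We use two standard statements.

- There is a constant $\kappa_0$ such that, for every $\delta\in(0,1/2]$, it is NP-hard to distinguish value $1$ from value at most $\delta$ in games with at most $\delta^{-\kappa_0}$ labels (Arora et al. 1998; Raz 1998; Feige 1998).
- The Unique Games Conjecture (Khot 2002), in its usual regular form, asserts the following. For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$ when all the maps are bijections.

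**Lemma 2:** There is a constant $\kappa$ such that, for each sufficiently large fixed integer $q$, it is NP-hard to distinguish $5/q$-complete from $5/q$-sound hypergraphs whose edges have size

(a) at most $q^\kappa$;

(b) at most $q$, if $q$ is prime and the Unique Games Conjecture holds.

**Proof:** In both parts, a random edge starts from a uniform center $z$ and $q$ independent uniform neighbors $y_j$. Each $y_j$ is then a uniform leaf. We list the edges in proportion to their probabilities, which takes polynomial time.

(a) Take $\delta=q^{-7}$. The vertices are the pairs $(y,a)$ of a leaf and a label, and $B=|Y|$. Choose a uniform function $h$ from the center labels to $\{1,\dots,q\}$, and form the edge
$$\{(y_j,a):h(\pi_{y_jz}(a))=j\}.$$
Its size is at most $qR\le q^{1+7\kappa_0}$. If a labeling $\ell$ has value one, then $\{(y,\ell(y)):y\in Y\}$ meets every edge, at the index $j=h(\ell(z))$.

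Now suppose the value is at most $\delta$. Take $C$ with $\beta<2$, and let $C_y=\{a:(y,a)\in C\}$. Whenever the sets $\pi_{y_jz}(C_{y_j})$ are pairwise disjoint, the edge avoids $C$ with probability at least $(1-1/q)^{\sum_j|C_{y_j}|}$. By Jensen's inequality, the unconditional mean of this quantity is at least
$$(1-1/q)^{q\beta}\ge e^{-\beta}(1-1/q)^\beta\ge e^{-\beta}-2/q.$$

We next bound the chance that disjointness fails. By Markov's inequality, some $C_{y_j}$ has more than $q^2$ labels with probability at most $2/q$.

For two fixed indices, the probability that both lists have at most $q^2$ labels and their images intersect is at most $q^4\delta$. To see this, label each leaf randomly from its list. Independently, label each center by the image of a random label from a random neighbor's list. The expected value of this labeling is at least that probability divided by $q^4$.

Disjointness thus fails with probability at most $2/q+q^6\delta=3/q$, and $u(C)\ge e^{-\beta}-5/q$.

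(b) Index the neighbors by $j\in\mathbb F_q$. Define a distribution $\nu$ on $\mathbb F_q^q$ as follows. With probability $1-1/q$, output the values of a uniformly random affine function of $j$. Otherwise output a uniform vector. Then $\nu$ has full support, and its coordinates are uniform and pairwise independent.

The vertices are the pairs $(y,\xi)$ with $\xi\in\mathbb F_q^R$, and $B=|Y|q^{R-1}$. For each center label $a$, independently draw the column $(\xi^j_a)_j$ from $\nu$. Form the edge
$$\{(y_j,\ \xi^j\circ\pi_{y_jz}):j\in\mathbb F_q\}.$$

If $\ell$ has value at least $1-\delta$, take $C=\{(y,\xi):\xi_{\ell(y)}=0\}$, which has size $B$. Every nonconstant affine function has a root, so the column for $\ell(z)$ contains a zero with probability at least $1-2/q$. Hence $u(C)\le2/q+q\delta\le3/q$ for small $\delta$.

For soundness we use the low-degree influence $\mathrm{Inf}_a^{\le d}(f)$ of a function $f:\mathbb F_q^R\to[0,1]$. This is its squared Fourier weight on the characters that involve coordinate $a$ and at most $d$ coordinates in all. It is convex in $f$, is at most one, and sums over $a$ to at most $d$.

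The theorem of (Mossel 2010) for pairwise independent distributions with full support, in the form used by (Austrin & Mossel 2009), gives $d$ and $\tau>0$ depending only on $q$ such that
$$\max_a\mathrm{Inf}_a^{\le d}(f)<\tau\quad\Longrightarrow\quad\Big|\mathbb E\prod_jf(\xi^j)-(\mathbb Ef)^q\Big|\le\frac1q.\tag{4}$$

Suppose the value is at most $\delta$. Let $f_y(\xi)$ indicate that $(y,\xi)\notin C$, and let $f_z(\xi)$ be the mean of $f_y(\xi\circ\pi_{yz})$ over the neighbors $y$ of $z$. Then $u(C)=\mathbb E_z\mathbb E\prod_jf_z(\xi^j)$.

Call $z$ *exceptional* if $\mathrm{Inf}_a^{\le d}(f_z)\ge\tau$ for some $a$, and give it this label. By convexity, for at least a $\tau/2$ fraction of its neighbors $y$, the coordinate $\pi_{yz}^{-1}(a)$ has low-degree influence at least $\tau/2$ on $f_y$. Each leaf has at most $2d/\tau$ such coordinates, and we label it by a random one.

In expectation this labeling satisfies at least a $\tau^2/(4d)$ fraction of the maps at each exceptional center. If $\delta\le\tau^2/(4dq)$, at most a $1/q$ fraction of the centers can therefore be exceptional. The mean of $\mathbb Ef_z$ over all centers is $1-\beta/q$, so (4) and Jensen's inequality give
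$$u(C)\ge(1-\beta/q)^q-2/q\ge e^{-\beta}-3/q .$$
The last step uses $e^{-\beta}-(1-\beta/q)^q\le\beta^2e^{-\beta}/q\le1/q$. ■

These hypergraphs are not yet $w$-partite. Making them so has a cost, and balancing that cost against $1/q$ produces the square root.

**Lemma 3:** A hypergraph with a budget and edges of size at most $m$ can be transformed in polynomial time into a $w$-partite one, so that $\eta$-soundness is preserved and $\eta$-completeness becomes $(\eta+m/w)$-completeness.

**Proof:** Take a polynomial-size family $\mathcal H$ of maps from the vertices to $\{1,\dots,w\}$ under which any two distinct vertices collide with probability at most $1/w$ (Carter & Wegman 1979). Make a disjoint copy of the hypergraph for each $h\in\mathcal H$, and put its copy of $v$ in part $h(v)$. From each edge of that copy, delete every vertex that collides with another vertex of the edge. Multiply the budget by $|\mathcal H|$.

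Deleting vertices from edges cannot decrease $u$, so averaging the soundness inequality over the copies proves soundness. For completeness, use the same set in every copy. A vertex covering an edge is deleted from it in at most an $m/w$ fraction of the copies. ■

### The Lower Bound

**Theorem 3:** There are absolute constants $c_2,\gamma>0$ such that, for every sufficiently large fixed $w$, the pattern selection problem over an unrestricted vocabulary is NP-hard to approximate within

(a) $1-1/e+c_2w^{-\gamma}$;

(b) $1-1/e+c_2/\sqrt w$, if the Unique Games Conjecture holds.

Both statements hold when each seed has one context string and admissibility is given by the filters of Section 2.

**Proof:** Apply Lemma 2 with edge size $m$, and then Lemma 3, obtaining a $w$-partite hypergraph with budget $B$. Apply Theorem 2 with $\varepsilon=1/w$, and allow $MB$ patterns.

In the complete case, (i) gives recall at least $1-5/q-m/w$. In the sound case, (ii) with $\lambda=1/(eB)$ shows that every allowed $P$ has
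$$\frac1e+u(P)\ge\frac2e-\frac5q-\frac1w .$$
Its recall is then at most $1-1/e+5/q+1/w$.

For (a), take $\gamma=1/(\kappa+1)$, $q=\lfloor w^\gamma\rfloor$, and $m=q^\kappa$. For (b), take $m=q$ to be a prime between $\sqrt w$ and $2\sqrt w$. In both cases the ratio of the two recall bounds is $1-1/e+O(1/q)$. ■

**Corollary:** For every $\varepsilon>0$, choosing $B$ of a given set of axis-parallel rectangles to cover the most points of a given planar set is NP-hard to approximate within $1-1/e+\varepsilon$. This holds even if the rectangles have equal area and the number of different shapes depends only on $\varepsilon$. The same ratio is NP-hard for halfspaces in $\mathbb R^4$.

**Proof:** Use the instances of Theorem 3(a) with $w$ large, keeping only the keys. Number the words $0,\dots,N-1$. Reading outward from the placeholder, interpret the two sides of a string as base-$N$ fractions. They specify a square cell of side $N^{-w}$, and we place a separate point inside the cell for each copy of the string. A key of shape $(i,w+1-i)$ matches exactly the points in one $N^{-i}\times N^{-(w+1-i)}$ rectangle.

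For halfspaces, scale all coordinates to polynomially bounded integers. The point $(x,y)$ lies in $[a,b]\times[c,d]$ exactly when
$$5^{a-x}+5^{x-b}+5^{c-y}+5^{y-d}\le4 .$$
This inequality is linear in $(5^x,5^{-x},5^y,5^{-y})$, and its numbers have polynomially many bits. ■

## 5. Related Work

The pattern class and its statistics come from (Downey et al. 2004). The theorems of that paper concern the ordering of discriminators, and it leaves the choice of extractors to heuristics. (Lancia, Mathieson, & Moscato 2016) prove hardness results for separating strings with wildcard patterns, where a string can match exponentially many patterns. In our setting each string matches at most $w+1$ minimal ones.

When each element lies in at most $k$ sets, (Ageev & Sviridenko 2004) achieve $1-(1-1/k)^k$. For bipartite graphs, (Caskurlu et al. 2017) improve this to $8/9$. We know of no earlier result with a $1/\sqrt k$ advantage for $k$-partite hypergraphs.

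The closest lower bounds are geometric. (Badanidiyuru, Kleinberg, & Lee 2012) prove APX-hardness for planar rectangles and for halfspaces in $\mathbb R^4$, and show that the greedy algorithm does no better than $1-1/e$ on them. (Bhore, Chan, & Manurangsi 2026) give hardness results for several restricted families of rectangles. Our corollary extends the $1-1/e$ limit from the greedy algorithm to all polynomial-time algorithms, unless P = NP.

Several ingredients are borrowed:

- Rectangles defined by a pair of digit strings, with a condition on the two last digits, appear in the $\varepsilon$-net lower bound of (Pach & Tardos 2013). So does the passage to halfspaces.
- Our sequence of shapes resembles the layers of the PCP in (Dinur et al. 2005).
- The character estimate in Lemma 1 is the inner-product extractor bound (Chor & Goldreich 1988). Replacing $\mu_v$ by $\mu$ is in the spirit of dense model theorems (Reingold et al. 2008).
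- Lemma 2(a) adapts the reduction of (Feige 1998). Lemma 2(b) applies the method of (Austrin & Mossel 2009), with the decoding of (Khot et al. 2007).

The new steps are the grouped rounding in Theorem 1 and the simulation in Theorem 2.

## 6. Conclusions & Future Work

When recall is counted over context strings, the structure of two-sided patterns yields an advantage of order $1/\sqrt w$ over the greedy guarantee. For unrestricted vocabularies this order is optimal, assuming the Unique Games Conjecture and P ≠ NP. Under P ≠ NP alone, the advantage still tends to zero.

Our bounds are worst-case and asymptotic. The constants do not match, and the lower bound says nothing about the value $w=4$ used in PL's experiments. Open questions include the exact ratio for small windows, a proof of the exponent $1/2$ directly from NP-hardness, and the right order for seed-level recall when each seed has a fixed number of context strings greater than one.
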